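# ON A MONOTONE M-MATRIX UPDATE METHOD OF POLYNOMIAL COMPLEXITY FOR ORDER-CONCAVE Z-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a Lipschitz, order-concave, off-diagonally antitone map on an order interval of $\mathbb R^n$ whose ends are a lower and an upper solution of $F(x)=0$. We construct a method that uses only values of $F$ and whose evaluation points all lie on one increasing sequence of lower solutions. It brings the scaled residual below $\varepsilon$ with $O(n^3\log^2(2n/\varepsilon))$ evaluations and polynomially many arithmetic operations. Neither differentiability nor a bound on the condition number is assumed. In the same class, Newton's method can need $3\cdot2^{n-1}-2$ steps for $\varepsilon=24^{-n}$. Without concavity, every deterministic monotone method needs $\Omega(1/\varepsilon)$ evaluations, even for $n=1$.

**KEY WORDS AND PHRASES.** Monotone convergence, M-matrix, partial ordering in $\mathbb R^n$, derivative-free method, complexity.

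**2020 AMS SUBJECT CLASSIFICATION CODE.** 65H10, 65Y20, 47H07.

## 1. INTRODUCTION.

Consider the system
$$F(x)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n, \tag{1.1}$$
when values of $F$ are available but its Jacobian is not. We call a method *monotone* if all the points at which it evaluates $F$, trial points included, satisfy
$$x^0\le x^1\le x^2\le\cdots\le x^*,\qquad F(x^k)\le0, \tag{1.2}$$
where $x^*$ is the least solution and inequalities are componentwise. Such a method never overshoots and never retracts a step.

Sen, Chattopadhyay and Saha [1] sought this behaviour from Broyden's method [2] by keeping its matrices M-matrices and adjusting the step lengths. Their theorem concerns isotone $F$, and some of its conditions involve the generated matrices and steps. It prompts a more basic question. Under hypotheses on $F$ alone, can M-matrix models built from function values give a method that is monotone and also fast from the first step?

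The classical setting for (1.2) is the monotone Newton theorem [3, Section 13.3]. It is usually stated for order-convex maps and decreasing iterates. Replacing $F(x)$ by $-F(-x)$ gives the order-concave form used here. There are counterparts for regula falsi [4], [5] and for Brown's method [6]. These results establish convergence and local order, but no polynomial bound on the work. Fearnley [7] showed that policy iteration, which is Newton's method for Bellman's equation, can take exponentially many steps. Polynomial bounds for Newton's method are known for special, explicitly given systems, such as those of branching processes [8].

Other polynomial bounds rest on different structure. If $F$ is off-diagonally antitone, then $x^*$ is the least element of $\{F\ge0\}$ [9]. For fully concave $F$ this set is convex and cutting-plane methods apply, but their trial points need not obey (1.2). For order-concave $F$ the set need not be convex, as the component $x_3-x_1x_2$ shows.

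For contractions in the maximum norm, Chen, Li and Yannakakis [10] obtained a polynomial evaluation count without (1.2); see [11] for later work on the running time. Bei, Garg and Hoefer [12] gave polynomial ascending-price algorithms for markets, where conservation of money is available. For fixed points of arbitrary isotone maps, there is cryptographic evidence against any polynomial-time algorithm [13].

We prove that, for Lipschitz, order-concave, off-diagonally antitone $F$, (1.2) can be combined with a cost polynomial in $n$ and in the number of digits required of the residual. To our knowledge, no such bound was known for a monotone method even when $F$ is fully concave. For the order-concave class we know of no earlier method, monotone or not, with polynomial total work.

The idea is to search among the M-matrix models $Bx-c$ of $F$. Each model prescribes an increasing path, which is followed by secant steps. Either the zero of the model is reached, or some equation blocks the path and thereby refutes the model. If $B$ is normalized to have column sums one, both outcomes give *linear* inequalities in $(B,c)$.

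Several ingredients are borrowed. The normalization is that of the dual linear program of a Markov decision process [14, Section 6.9]. Applying cutting planes to a dual problem is a standard device [15]. Our count of secant steps adapts Radzik's argument for Newton's method [16].

The lemmas are in Section 2 and the convergence theorems in Section 3. Section 4 lists the steps of the method. Section 5 gives examples and lower bounds, and Section 6 discusses the scope of the results.

## 2. MATHEMATICAL PRELIMINARIES.

We use the maximum norm and write $e=(1,\dots,1)^T$. The relation $x<y$ is strict in every component, $x\vee y$ is the componentwise maximum, and $\langle x,y\rangle=\{v:x\le v\le y\}$. All implied constants are absolute. Arithmetic is real arithmetic, including comparisons and square roots.

**DEFINITION 2.1.** $F$ is off-diagonally antitone, or a *Z-function*, if $x\le x'$ and $x_i=x_i'$ imply $F_i(x)\ge F_i(x')$.

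**DEFINITION 2.2.** $F$ is *order-concave* if
$$F(\lambda x+(1-\lambda)x')\ge\lambda F(x)+(1-\lambda)F(x')$$
whenever $x\le x'$ and $0\le\lambda\le1$.

**DEFINITION 2.3.** A matrix $B$ with nonpositive off-diagonal entries is an *M-matrix* if it is invertible and $B^{-1}\ge0$. This holds if $Bv>0$, or $B^Tv>0$, for some $v\ge0$ [17, Chapter 6].

**LEMMA 2.1.** Let $\Phi$ be a continuous Z-function on $D=\langle x^0,\bar x\rangle$, where $x^0<\bar x$ and $\Phi(\bar x)\ge0$. Then $\{x\in D:\Phi(x)\ge0\}$ has a least element $z$, and

(a) $\Phi_i(z)=0$ whenever $z_i>x_i^0$;

(b) if $\Phi(x^0)\le0$, then $\Phi(z)=0$;

(c) if $\Phi(\bar x)>0$, then $z<\bar x$.

**PROOF.** The set is nonempty and compact. By the Z-property it is closed under componentwise minima, so a minimizer of $e^Tx$ is its least element. If (a) failed, $z_i$ could be lowered slightly without leaving the set.

If $z_i=x_i^0$, then $\Phi_i(z)\le\Phi_i(x^0)$. With (a), this gives (b). If $z_i=\bar x_i$, then $\Phi_i(z)\ge\Phi_i(\bar x)$. With (a), this gives (c). ∎

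For the rest of this section, $F$ is an order-concave Z-function with Lipschitz constant 1 on $D=\langle0,\bar x\rangle$, where $\bar x>0$ and $F(0)\le0\le F(\bar x)$. Its least zero $x^*$ is assumed to satisfy $x^*\le e$. Fix $0<\eta\le1/4$ and put
$$M=\frac n\eta,\qquad \theta=\frac{\eta^2}{8n^2},\qquad \nu=\frac\theta{20},\qquad r=\frac\eta{8n^2}. \tag{2.1}$$
Let $z$ be the least point of $D$ with $F(z)\ge-\eta e$. By Lemma 2.1, $z\le x^*$ and $z<\bar x$. The method aims at $z$, and this is what removes the need for nonsingularity at $x^*$.

**DEFINITION 2.4.** A vector $p\in\mathbb R^{n^2}$ with entries $w_{ij}$ $(i\ne j)$ and $c_i$ defines a *model* $(B,c)$ by
$$B_{ij}=-w_{ij}\quad(i\ne j),\qquad B_{jj}=1+\sum_{i\ne j}w_{ij}.$$
The model is *admissible* if $0\le w_{ij}\le2M$ and $|c_i|\le2M$.

Since $e^TB=e^T$, an admissible $B$ is an M-matrix. The vectors $y=B^{-1}c$ and $u=B^{-1}e$ then satisfy
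$$e^Ty=e^Tc,\qquad \frac1{2nM}\le u_i\le n. \tag{2.2}$$
Indeed, $u\ge0$, $e^Tu=n$, $B_{ii}u_i\ge1$ and $B_{ii}\le2nM$.

The next lemma provides a cube of models that no blocked path can refute.

**LEMMA 2.2.** There is a cube $Q\subset\mathbb R^{n^2}$ of side $r$, consisting of admissible models, such that every $(B,c)\in Q$ satisfies:

(a) $e^Tc>e^Tz-\eta$;

(b) if $x\in\langle0,z\rangle$ and $F_i(x)+\eta\ge-2\theta$, then $(Bx-c)_i>0$.

**PROOF.** We first smooth $F$. Let $0<\rho<\eta/2$, and let $\varphi$ be a smooth probability density with compact support in the interior of $D$. Choose $0<h<1$ with $h\|\bar x\|\le\rho$, and set
$$F^\rho(x)=\int F((1-h)x+hv)\,\varphi(v)\,dv.$$
This map is smooth near $D$. On $D$ it is an order-concave Z-function with Lipschitz constant at most 1, and $\|F^\rho-F\|\le\rho$.

Let $z^\rho$ be the least point of $D$ with $F^\rho\ge(\rho-\eta)e$. The point $x^*$ satisfies this inequality, and every point satisfying it has $F\ge-\eta e$. Hence $z\le z^\rho\le x^*$.

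The Jacobian $J$ of $F^\rho$ at $z^\rho$ has nonpositive off-diagonal entries, and $\|J\|\le1$. For every $x\in D$ comparable with $z^\rho$, order-concavity gives
$$F^\rho(x)\le F^\rho(z^\rho)+J(x-z^\rho). \tag{2.3}$$

Put $S=\{i:z_i^\rho>0\}$. By Lemma 2.1(a), $F_i^\rho(z^\rho)=\rho-\eta$ for $i\in S$. Apply (2.3) at $x^*$ and drop the nonpositive terms coming from columns outside $S$. This gives
$$J_{SS}(x^*-z^\rho)_S\ge(\eta-2\rho)e.$$
So $J_{SS}$ is an M-matrix and $J_{SS}^{-1}e\le e/(\eta-2\rho)$. Define $\pi_S^T=e^TJ_{SS}^{-1}$, and $\pi_i=0$ for $i\notin S$. Then
$$\pi\ge0,\qquad e^T\pi\le\frac n{\eta-2\rho}.$$

Define a matrix $W$ as follows. For $i\in S$, its $i$th row is $\pi_i$ times that of $J$. For $i\notin S$, the only nonzero entry of its $i$th row is
$$W_{ii}=1-\sum_{k\in S}\pi_kJ_{ki}\ge1.$$
Then $e^TW=e^T$. The off-diagonal entries of row $i$ are nonpositive, and their absolute sum is at most $\pi_i$. Thus $b=Wz^\rho$ satisfies $|b_i|\le1+e^T\pi$ and $e^Tb\ge e^Tz$. For $x\in\langle0,z\rangle$ we have
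$$(Wx-b)_i\ge\pi_i\,(F_i(x)+\eta-2\rho).$$
For $i\in S$ this follows from (2.3). For $i\notin S$ the left side is $W_{ii}x_i\ge0$.

Let $\rho\to0$ along a sequence on which $(W,b,\pi)$ converges. The limit satisfies $e^TW=e^T$, $0\le-W_{ij}\le M$ for $i\ne j$, $|b_i|\le1+M$, $0\le\pi_i\le M$, and
$$e^Tb\ge e^Tz,\qquad (Wx-b)_i\ge\pi_i(F_i(x)+\eta)\quad\text{on }\langle0,z\rangle. \tag{2.4}$$

Put $\sigma=\eta/(2n)$ and define $Q$ by
$$-W_{ij}\le w_{ij}\le-W_{ij}+r,\qquad b_i-\sigma\le c_i\le b_i-\sigma+r.$$
These models are admissible because $M\ge4$. They satisfy $e^Tc\ge e^Tz-\eta/2$, which proves (a). Under the hypothesis of (b), we have $0\le x\le e$, so (2.4) yields
$$(Bx-c)_i\ge(Wx-b)_i+\sigma-nr\ge-2\theta M+\sigma-nr=\sigma/4>0.\qquad∎$$

**DEFINITION 2.5 (the search).** Let $(B,c)$ be admissible, and let $x\in\langle0,z\rangle$ satisfy $F(x)\le0$. With $y,u$ as in (2.2), put
$$x(t)=x\vee(y+tu),\qquad a_i=\frac{x_i-y_i}{u_i},\qquad g_i(t)=-F_i(x(t))-\eta.$$
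Call $i$ *active* at $t$ if $t\ge a_i$. Values of $F$ may carry an error of norm at most $\nu$, and $\hat g_i$ denotes the computed value of $g_i$.

Start at $t_0=\min_i a_i$, where $x(t_0)=x$, and set $m_i=n$ for all $i$. At $t_k$ proceed as follows.

1. If $t_k\ge0$, return $x(t_k)$. The search is *complete*.
2. Otherwise, if some active $i$ has $\hat g_i(t_k)\le\theta$, return $x(t_k)$. The search is *blocked at $i$*.
3. Otherwise let $t_{k+1}$ be the least of the following numbers: $0$; those $a_j$ that exceed $t_k$; and $t_k+\hat g_i(t_k)/(2m_i)$ for active $i$ with $m_i>0$. Evaluate $F$ at $x(t_{k+1})$. For each $i$ active at $t_k$, update
$$m_i\leftarrow\min\left\{m_i,\ \frac{\hat g_i(t_k)-\hat g_i(t_{k+1})+2\nu}{t_{k+1}-t_k}\right\}. \tag{2.5}$$

**LEMMA 2.3.** The points $x(t_k)$ increase, lie in $\langle0,z\rangle$, and satisfy $F\le0$. The search ends after $O(n\log(n/\eta))$ evaluations. Its output $x^+$ satisfies $e^Tc\le e^Tx^+$ if the search is complete, and $(Bx^+-c)_i<0$ if it is blocked at $i$.

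**PROOF.** Put $\bar t=\min_i(z_i-y_i)/u_i$. Then $\bar t\ge t_0$, and $x(t)\le z$ exactly when $t\le\bar t$.

*Convexity.* Let $a_i\le t<t'\le\bar t$ and $0\le\lambda\le1$. We have $x(t)\le x(t')$ and
$$x(\lambda t+(1-\lambda)t')\le\lambda x(t)+(1-\lambda)x(t'),$$
with equality in coordinate $i$. The Z-property followed by order-concavity shows that $g_i$ is convex on $[a_i,\bar t]$. By (2.2) it has Lipschitz constant at most $n$. Also $g_i\le1$, because $F(x^*)=0$ and $\|x^*-x(t)\|\le1$.

*Monotonicity.* Suppose $t_k\le\bar t$ and rule 3 is applied. Then $t_{k+1}>t_k$. For $i$ active at $t_k$, the number $m_i$ either equals $n$ or is at least the negative of the slope of an earlier chord of $g_i$ in $[a_i,t_k]$. In both cases, for $t_k\le t\le\min(t_{k+1},\bar t)$,
$$g_i(t)\ge g_i(t_k)-m_i(t-t_k)\ge\tfrac12\hat g_i(t_k)-\nu>0. \tag{2.6}$$

Suppose $\bar t<t_{k+1}$, and let $i$ attain the minimum defining $\bar t$. Then $a_i\le\bar t<t_{k+1}$, so $i$ is already active at $t_k$. Since $x(\bar t)\le z$ with equality in coordinate $i$,
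$$F_i(x(\bar t))\ge F_i(z)\ge-\eta.$$
This contradicts (2.6). Hence $t_{k+1}\le\bar t$.

For indices active at $t_k$, (2.6) gives $F_i(x(t_{k+1}))<0$. For the other indices, $x_i(t_{k+1})=x_i$, so $F_i(x(t_{k+1}))\le F_i(x)\le0$. The first assertion follows by induction.

*Number of steps.* At most $n$ steps end at $0$ or at some $a_j$. Each other step has length $\tau=\hat g_i(t_k)/(2m_i)$ for some active $i$. Fix $i$ and consider these steps. At each of them $\nu<\hat g_i(t_k)/20$, and there are two cases.

Suppose first that $\hat g_i(t_{k+1})\le\frac34\hat g_i(t_k)$. Then
$$g_i(t_{k+1})\le\tfrac{16}{19}g_i(t_k),\qquad \tfrac{19}{20}\theta<g_i(t_k)\le1.$$
By convexity, $g_i$ is nonincreasing on $[a_i,t_k]$. The starting values of successive steps of this kind therefore fall by at least the factor $16/19$. So there are $O(\log(1/\theta))$ such steps.

In the other case, (2.5) multiplies $m_i$ by at most $2(\frac14+\frac1{10})=\frac7{10}$. Coordinate $i$ stays in $[0,1]$, so $\tau u_i\le1$. Hence, before the update,
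$$m_i=\frac{\hat g_i(t_k)}{2\tau}\ge\frac\theta{4nM}.$$
Since $m_i$ starts at $n$ and never increases, there are $O(\log(n/\eta))$ such steps. Summing over $i$ gives the count.

*Outcome.* If the search is complete, then $x^+\ge y$ and (2.2) applies. If it is blocked at $i$ at time $t<0$, then $x^+\ge y+tu$ with equality in coordinate $i$. The off-diagonal entries of $B$ are nonpositive, so
$$(Bx^+-c)_i\le(B(y+tu)-c)_i=t<0.\qquad∎$$

We shall use the following cutting-plane theorem.

**LEMMA 2.4 (Vaidya [18]).** Given $d$ and $0<r\le\Lambda$, there is a deterministic procedure that proposes points $p_1,p_2,\ldots\in\mathbb R^d$ and has the following property. Let $Q\subset[-\Lambda,\Lambda]^d$ be an unknown cube of side $r$. Suppose each proposal $p_k\notin Q$ is answered by a vector $q\ne0$ with $q^T(p-p_k)\ge0$ for all $p\in Q$. Then one of the first $O(d\log(2d\Lambda/r))$ proposals lies in $Q$. The arithmetic is polynomial in $d$ and $\log(2\Lambda/r)$.

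## 3. CONVERGENCE.

**THEOREM 3.1.** Assume that

(i) $D=\langle x^0,\bar x\rangle$, $x^0<\bar x$, and $F(x^0)\le0\le F(\bar x)$;

(ii) $F$ is a Z-function on $D$;

(iii) $\|F(x)-F(x')\|\le L\|x-x'\|$ on $D$, with $L>0$;

(iv) $F$ is order-concave on $D$.

Let $x^*$ be the least zero of $F$ in $D$, let $R>0$ be a bound for $\|x^*-x^0\|$, and let $0<\varepsilon\le1$.

There is a deterministic method which, given $x^0,L,R,\varepsilon$, evaluates $F$ only at points $x^0,\dots,x^N$ satisfying (1.2), and stops with
$$\|F(x^N)\|\le\varepsilon LR,\qquad N=O\!\left(n^3\log^2\frac{2n}\varepsilon\right). \tag{3.1}$$
Its arithmetic is polynomial in $n$ and $\log(2/\varepsilon)$. These conclusions remain true if each value of $F$ carries an error of norm at most $LR\varepsilon^2/(2560n^2)$.

**PROOF.** Replacing $F$ by $x\mapsto F(x^0+Rx)/(LR)$ puts us in the setting of Section 2. Take $\eta=\varepsilon/4$. The permitted error is then $\nu$.

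Run the procedure of Lemma 2.4 with $d=n^2$, $\Lambda=2M$ and $r$ from (2.1). Keep a current point $x$, initially $0$. At the start, and after each search, stop if the computed value of $F(x)$ has norm at most $3\eta$. On stopping, $\|F(x)\|\le3\eta+\nu\le\varepsilon$.

If a proposed model $(B,c)$ is not admissible, a violated bound separates it strictly from the cube $Q$ of Lemma 2.2. If it is admissible, perform its search from $x$ and replace $x$ by the output. By Lemma 2.3, all evaluation points satisfy (1.2) and lie below $z$. If the method does not stop, there are two cases.

*The search is blocked at $i$.* Then $-F_i(x)-\eta\le\theta+\nu\le2\theta$. Lemmas 2.2(b) and 2.3 give
$$(B'x-c')_i>0>(Bx-c)_i\qquad\text{for all }(B',c')\in Q. \tag{3.2}$$

*The search is complete.* The stopping test failed and $F(x)\le0$, so some $j$ has $F_j(x)<-2\eta$. Since $F_j(z)\ge-\eta$, it follows that $\|z-x\|>\eta$. As $x\le z$, we obtain $e^Tx<e^Tz-\eta$. Lemmas 2.2(a) and 2.3 now give
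$$e^Tc'>e^Tz-\eta>e^Tx\ge e^Tc\qquad\text{for all }(B',c')\in Q. \tag{3.3}$$

In each case a known affine function of the model parameters is strictly larger on $Q$ than at the proposal. Thus the proposal is outside $Q$, and the gradient of that function is a valid answer in Lemma 2.4. This can happen only $O(n^2\log(2n/\varepsilon))$ times, so the method stops within that many rounds.

Each round needs $O(n\log(2n/\varepsilon))$ evaluations. Besides the cutting-plane update, its arithmetic consists of two linear solves and $O(n)$ operations per evaluation. This proves the theorem. ∎

Restarting gives convergence to $x^*$. At a nonsingular root it also gives an error bound in which the condition number enters only through its logarithm.

**THEOREM 3.2.** Assume the conditions of Theorem 3.1, with exact values of $F$.

(a) The method can be continued so that its points satisfy (1.2), converge to $x^*$, and attain (3.1) for every $\varepsilon\in(0,1]$.

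(b) Suppose also that $F$ is differentiable at $x^*$, that $F'(x^*)$ is an M-matrix, and that a number $\kappa\ge\max\{1,L\|F'(x^*)^{-1}\|\}$ is known. Then a monotone method attains $\|x^*-x^N\|\le\varepsilon R$ with
$$N=O\!\left(n^3\log(2n\kappa)\,\log\frac{2n\kappa}\varepsilon\right).$$

**PROOF.** The output $x$ of a run satisfies $F(x)\le0$, $x\le x^*$ and $x\le z<\bar x$. The hypotheses therefore hold again on $\langle x,\bar x\rangle$, with the same least zero.

For (a), make successive runs with tolerances $(2n)^{-2^j}$, $j=0,1,\dots$. Run $j$ costs $O(4^jn^3\log^2(2n))$ evaluations. Summing up to the first tolerance that is at most $\varepsilon$ gives (3.1). The increasing points converge to a zero not exceeding $x^*$, and hence to $x^*$.

For (b), order-concavity gives $F(x)\le F'(x^*)(x-x^*)$ for $x\le x^*$. Hence
$$0\le x^*-x\le-F'(x^*)^{-1}F(x).$$
After a run with tolerance $1/(2n\kappa^2)$, the bound $R$ may therefore be replaced by $R/(2n\kappa)$. Each run costs $O(n^3\log^2(2n\kappa))$ evaluations, and $\lceil\log(1/\varepsilon)/\log(2n\kappa)\rceil$ runs suffice. ∎

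Example 5.2 will show that (iv) cannot be omitted. Under diagonal dominance, however, the obstruction lies entirely in finding the step lengths. To state this, put
$$\Phi(x)=F(x)+\tfrac12\varepsilon L(x-x^0).$$
An *exact search* follows $x\vee(y+te)$ up to the first $t$ at which some active coordinate $i$ has $\Phi_i\ge0$. The next proof adapts the balanced-point argument of [10] to increasing paths.

**THEOREM 3.3.** Assume (i), and let (ii) and (iii) hold on all of $\mathbb R^n$. In place of (iv), assume that $F(x-te)\le F(x)$ for all $x$ and all $t\ge0$. Let $R$ and $\varepsilon$ be as in Theorem 3.1.

Then at most $1+2n^2\ln(4/\varepsilon)$ exact searches, each determined by the outcomes of the earlier ones, lead to a point with $\|F(x)\|\le\varepsilon LR$. The whole path is increasing, lies below $x^*$, and satisfies $F\le0$. No bound on arithmetic is asserted here.

**PROOF.** Normalize as before and put $\eta=\varepsilon/2$, so that $\Phi(x)=F(x)+\eta x$. In this proof, let $z$ be the least zero of $\Phi$ in $D$. Then $z\le x^*\le e$ and $\|F(z)\|\le\eta$.

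Consider a search from $x\le z$ with $\Phi(x)\le0$. It stops no later than $t=\min_i(z_i-y_i)$, because there the minimizing index is active and has $\Phi_i\ge\Phi_i(z)=0$. Along the search $\Phi\le0$. This follows from the Z-property until a coordinate becomes active, and from the stopping rule afterwards. The assertions about the path follow.

Suppose a search stops at $x'$, at time $t$ and index $i$, with $\|F(x')\|>\varepsilon$. Then $E=\|z-x'\|>\eta$. We have $x'\ge z-Ee$ and $\Phi(z-Ee)\le-\eta Ee$. Since $\Phi$ is a Z-function with Lipschitz constant at most 2,
$$0\le\Phi_i(x')\le-\eta E+2(x_i'-z_i+E).$$
Using $x_i'=y_i+t$ and $x'\ge y+te$, we obtain
$$z_i-y_i<\max_j(z_j-y_j)-\eta^2/2.$$
Thus no point within distance $\eta^2/4$ of $z$ belongs to
$$P_i(y)=\{v:\ v_i-y_i=\max_j(v_j-y_j)\}.$$

Start with $V=[0,1]^n$, and remove $P_i(y)$ from $V$ after each such search. The volume of $V$ stays at least $(\eta^2/4)^n$. Before each search, choose $y$ to minimize
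$$\psi(y)=\frac{e^Ty}n+\frac1{\operatorname{vol}V}\int_V\max_j(v_j-y_j)\,dv.$$
A minimum exists, since $\psi$ is unchanged by adding multiples of $e$ and $\psi(y)\ge e^Ty/n-\min_jy_j$. Ties in the integrand have measure zero, so
$$\partial_i\psi=\frac1n-\frac{\operatorname{vol}(V\cap P_i(y))}{\operatorname{vol}V}.$$
Every removal therefore multiplies the volume by $1-1/n$. The number of removals is at most $n^2\ln(4/\eta^2)=2n^2\ln(4/\varepsilon)$. ∎

## 4. ALGORITHM.

The method of Theorem 3.1 has the following steps.

**Step 1.** Normalize so that $x^0=0$ and $L=R=1$. Set $\eta=\varepsilon/4$, compute the constants (2.1), put $x=0$ and evaluate $F(x)$.

**Step 2.** If the computed residual at $x$ has norm at most $3\eta$, stop.

**Step 3.** Obtain a model $(B,c)$ from the cutting-plane procedure. If it is not admissible, answer with a violated bound and repeat this step.

**Step 4.** Solve $By=c$ and $Bu=e$.

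**Step 5.** Perform the search of Definition 2.5 and replace $x$ by its output. Apply the test of Step 2.

**Step 6.** If the search was blocked at $i$, let $q$ be the gradient of $(Bx-c)_i$ with respect to the model parameters. If it was complete, let $q$ be the gradient of $e^Tc$. Answer with $q$ and go to Step 3.

**REMARK 4.1.** For $n\ge2$, the ellipsoid method [15] gives a fully explicit update. With $d=n^2$, start from $p=0$ and $P=4dM^2I$, and use
$$p\leftarrow p+\frac{Pq}{(d+1)\sqrt{q^TPq}},\qquad P\leftarrow\frac{d^2}{d^2-1}\left(P-\frac2{d+1}\,\frac{Pqq^TP}{q^TPq}\right).$$
Each update multiplies the volume of an ellipsoid containing $Q$ by at most $\exp(-1/(2d+2))$. This version needs $O(n^5\log^2(2n/\varepsilon))$ evaluations.

## 5. EXAMPLES.

**EXAMPLE 5.1 (Newton's method is exponentially slow).** The construction is a binary counter in the spirit of [7]. Put
$$R_k=6^{k-1},\qquad \delta_k=2\cdot4^{-k},\qquad \lambda_k=\frac{\delta_k}{12R_k}.$$
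We define maps $G_k:\mathbb R^k\times\mathbb R\to\mathbb R^k$, starting points $s_k$, and weighted averages $\ell_k$. Let $G_1(x;a)=(x+a+1)/2$, $s_1=0$ and $\ell_1(x)=x$. Writing $H=G_k(x;\max(a,v))$, set
$$G_{k+1}(x,v;a)=\Big(H\vee(s_k+ve),\ \max\{\ell_k(H)-2R_k,\ v+\lambda_k(a+5R_k-v)\}\Big),$$
$$s_{k+1}=(s_k,\ \ell_k(s_k)-2R_k),\qquad \ell_{k+1}(x,v)=\tfrac12(\ell_k(x)+v).$$
By induction, $G_k$ is convex and isotone. Adding a constant to all its arguments adds that constant to its value. Also by induction,
$$G_k(x-te;a)\le G_k(x;a)-\tfrac t2e\qquad(t\ge0). \tag{5.1}$$

We claim that Newton's method for $x-G_k(x;0)=0$, started at $s_k$, produces increasing points $\xi_0,\dots,\xi_N$ in $[-R_k,R_k]^k$, where $N=3\cdot2^{k-1}-2$ and $\xi_N$ is a zero. We also claim:

(a) $G_k$ is affine near each $(\xi_j;0)$, and the Newton matrix there is invertible;

(b) $G_k(s_k;0)>s_k$;

(c) $\ell_k(G_k(\xi_j;0)-\xi_j)\ge\delta_k$ for $j<N$.

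This is clear for $k=1$. Assume it for $k$, and drop that index from $R,\delta,\lambda,s,\ell$. By isotonicity, $s<G_k(\xi_j;0)\le\xi_N$. The Newton points at level $k+1$ fall into three groups.

*The points $(\xi_j,\ell(\xi_j)-2R)$, $0\le j\le N$.* Here $-3R\le v\le-R$, so $H=G_k(\xi_j;0)>s+ve$. In the last component, the second alternative exceeds $v$ by an amount in $[\delta/2,2\delta/3]$. The first exceeds $v$ by at least $\delta$ if $j<N$, and by zero if $j=N$. So for $j<N$ the Newton step leads to the next point of this group. For $j=N$ it leads to $(\xi_N,5R)$.

*The point $(\xi_N,5R)$.* By (5.1),
$$H=5Re+G_k(\xi_N-5Re;0)\le\tfrac72Re<s+5Re.$$
The second alternative is strictly the larger in every component. The next point is $(s+5Re,5R)$.

*The points $(\xi_j+5Re,5R)$, $0\le j\le N$.* Here $s+5Re<H\le6Re$. The last component uses its second alternative and stays at $5R$. The other components repeat the level-$k$ run, translated by $5Re$.

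These points increase, lie in $[-6R,6R]^{k+1}$, and take $2N+2$ steps. All the comparisons are strict, and the Newton matrices are block triangular with invertible diagonal blocks. This gives (a). Property (b) follows from the first group with $j=0$. Before the last point, the averaged residuals in the three groups are at least $\delta/4$, $3R/2$ and $\delta/2$. This gives (c) and completes the induction.

The map $F(x)=x-G_n(x;0)$ satisfies (i)–(iv) with $x^0=s_n$, $\bar x=\xi_N$, $L=2$ and $R=2R_n$. By (c), every Newton point before the last has
$$\|F\|\ge\delta_n=3\cdot24^{-n}LR.$$
For $\varepsilon=24^{-n}$, Newton's method thus needs $3\cdot2^{n-1}-2$ steps. The method of Theorem 3.1 needs $O(n^5)$ evaluations.

**EXAMPLE 5.2 (concavity cannot be dropped or reversed).** Let $n=1$, $D=[0,1]$, $L=R=1$ and $\varepsilon\le1/4$. Take any deterministic method that is monotone on all increasing convex functions satisfying (i) and (iii). Run it on $F_0(x)=4\varepsilon(x-1)$.

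Its data at $x^0,\dots,x^k$ also agree with the increasing convex function
$$\max\{F_0(x),\ F_0(x^k)+x-x^k\},$$
which satisfies the same conditions and is positive beyond $x^k+4\varepsilon$. Hence $x^{k+1}\le x^k+4\varepsilon$. Since $|F_0(x)|\le\varepsilon$ requires $x\ge3/4$, the method needs at least $3/(16\varepsilon)$ steps.

The bound applies in particular to the simple iteration $x\leftarrow x-F(x)/L$ on the affine function $F_0$. Table 1 collects the resulting comparisons.

**Table 1.** Worst-case cost of reaching $\|F\|\le\varepsilon LR$ under (i)–(iv).

| Method | Information used | Number of evaluations |
|---|---|---|
| Simple iteration | $F$ | at least $3/(16\varepsilon)$ for $\varepsilon\le1/4$ |
| Newton's method | $F$ and $F'$ | at least $3\cdot2^{n-1}-2$ for $\varepsilon=24^{-n}$ |
| Theorem 3.1 | $F$ | $O(n^3\log^2(2n/\varepsilon))$ |

**EXAMPLE 5.3 (systems covered).** Let $F(x)=x-G(x)$, where each $G_i$ is a maximum of finitely many polynomials with nonnegative coefficients. Suppose that $G(\bar x)\le\bar x$ for some $\bar x>0$.

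For $x,v\ge0$, each polynomial restricted to $x+tv$ has nonnegative coefficients in $t$, and so is convex for $t\ge0$. Therefore (i)–(iv) hold on $\langle0,\bar x\rangle$. This includes discounted Bellman equations with nonnegative rewards and the extinction equations of branching processes with bounded offspring, critical ones included. The evaluation bound depends on the degrees and the number of polynomials only through $L$ and $R$.

## 6. DISCUSSIONS.

(i) The method shares with [1] its M-matrices, increasing iterates and nonpositive residuals, but it does not use Broyden's update. The inequalities (3.2) and (3.3) take the place of the quasi-Newton equation. Also, our hypothesis is the Z-property, which gives $F'$ the sign pattern of an M-matrix, whereas [1] assumes $F$ isotone.

(ii) Full concavity is unnecessary because every iterate is comparable with $z$. The tangent inequality (2.3) is used only at comparable points. Thus monotonicity itself is what makes cutting planes valid for this nonconvex class.

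(iii) Theorem 3.1 bounds the residual. The distance to the root is bounded under the further hypothesis of Theorem 3.2(b).

(iv) The results are worst-case bounds, and no numerical experiments are reported. The exponents in (3.1) are not claimed to be optimal. We leave open whether a single logarithm suffices, and whether the Z-property can be replaced by the condition $F'(x)^{-1}\ge0$.
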